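# CUR Decompositions, Shape Interaction Matrices, and Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis splits a covariance matrix into a positive semidefinite matrix of low rank and a diagonal matrix. Anderson and Rubin proved in 1956 that the splitting is unique if, after any row of the loading matrix is deleted, two disjoint bases remain. Their proof leaves an exponential search. We give a deterministic polynomial-time algorithm under this condition alone.

We also show that the condition holds exactly when some rescaling of the variables brings the diagonal of the shape interaction matrix below $1/2$. For noisy input, we give an iteration of the CUR formula over the complex numbers. Its error depends on the rescaling and on the margin below $1/2$, with no further dependence on the dimension, rank or spectrum. Finally, the constant $1/2$ is sharp. For every $\gamma>0$ the problem is NP-hard at $1/2+\gamma$, and unless NP = RP it stays intractable when the splitting is promised to be unique.

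## I. Introduction

This article connects the CUR (or skeleton) decomposition of a matrix with the computational complexity of factor analysis, one of the oldest latent variable models.

A matrix of rank $r$ can be rebuilt from any $r$ columns and $r$ rows whose intersection is invertible. Aldroubi, Hamm, Koku and Sekmen [1] used this freedom of choice for subspace clustering. They showed that every such choice reveals the same clusters, and that the shape interaction matrix of Costeira and Kanade [2] is a special case of the construction. They also noted that the choice can avoid corrupted rows. In factor analysis it is the diagonal that is corrupted, so every row is affected, and the chosen rows and columns must avoid each other.

The problem is as follows. One observes a random vector $\Lambda f+\xi\in\mathbb R^n$. Here $f$ consists of $r$ uncorrelated factors of unit variance, and the noise coordinates are uncorrelated with each other and with $f$. The covariance is
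$$\Sigma=\Lambda\Lambda^T+\Psi$$
with $\Psi$ diagonal. The task is to recover both summands from $\Sigma$, or from samples.

The classical identifiability criterion is the *row-deletion property* of Anderson and Rubin [3]. It requires neither general position nor incoherence, which makes it useful for sparse loadings [4], [5]. Can every model with this property be recovered in polynomial time? To our knowledge this has been open. The corresponding question for Kruskal's tensor uniqueness theorem was posed in [6] and answered in [7].

There are several existing approaches.

- The closed formulas of Albert [8] and of Ihara and Kano [9] require an invertible $r\times r$ submatrix that avoids the diagonal.
- Trace minimization succeeds when the coherence of $\Lambda$ is below $1/2$, as shown by Saunderson, Chandrasekaran, Parrilo and Willsky [10]. This is the closest earlier guarantee. The method can fail under the row-deletion property, already for $n=3$.
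- HeteroPCA and its deflated version [11], [12] also assume incoherence.
- The general algorithms in [13], [14] take time exponential in $r$. Tunçel, Vavasis and Zhou [14] proved that the unrestricted problem is NP-hard.

### A. Paper Contributions

- We decide in deterministic polynomial time whether $\Sigma$ has a decomposition with the row-deletion property, and compute it if so (Theorem 2).
- We show that the row-deletion property is the scale-invariant form of the coherence condition in [10] (Theorem 3).
- We give a stable algorithm that covers this whole class and is told neither the rank nor the right scaling (Theorem 4). Sample complexity bounds follow.
- We prove hardness at every coherence above $1/2$, even for identifiable models (Theorem 5). It was known that $1/2$ is the limit for trace minimization [10]. Unless NP = RP, it is the limit for all efficient algorithms.

### B. Layout

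Section II fixes notation, and Section III recalls the CUR decomposition. The main theorems are stated in Section IV and specialized in Section V. Section VI contains the proofs, and Section VII discusses what remains open.

## II. Preliminaries

### A. Definitions and Basic Facts

We write $A_{I,J}$ for a submatrix, $A^\dagger$ for the pseudoinverse, $\|A\|$ for the operator norm, and $\mathrm i$ for the imaginary unit.

**Definition 1 (Factor Decomposition).** A *factor decomposition* of $\Sigma$ is an identity $\Sigma=L+\Psi$ with $L\succeq0$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n)\succeq0$. Its rank is the rank $r$ of $L$. We write $L=\Lambda\Lambda^T$, where $\Lambda\in\mathbb R^{n\times r}$ has rows $\lambda_j^T$. A *basis* is a set $B$ of $r$ indices whose rows form an invertible matrix $\Lambda_B$.

**Definition 2 (Row-Deletion Property).** The matrix $L$ has the *row-deletion property* if $[n]\setminus\{j\}$ contains two disjoint bases for every $j$.

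The *shape interaction matrix* of $L$ is $L^\dagger L$, the orthogonal projector onto the range of $L$. Its diagonal entries $\lambda_j^T(\Lambda^T\Lambda)^{-1}\lambda_j$ are the *leverages*. The largest of them is the *coherence* $\mu(L)$.

**Definition 3 (Balanced Matrix).** Let $\kappa\ge1$ and $0<\eta<1/2$. The matrix $L$ is *$(\kappa,\eta)$-balanced* if some diagonal $W$ with $I\preceq W\preceq\kappa I$ satisfies
$$\mu(W^{-1/2}LW^{-1/2})\le\tfrac12-\eta .$$

We use three classical results.

- *Base packing* (Edmonds [15]). A finite family $E$ of vectors of rank $r$ contains two disjoint bases if and only if $|E\setminus F|\ge2(r-\operatorname{rank}F)$ for all $F\subseteq E$.
- *Linear matroid parity* (Lovász [16]). Given pairs of rational vectors, one can find in deterministic polynomial time a largest collection of pairs whose vectors are jointly independent.
- *Unique satisfiability* (Valiant and Vazirani [17]). Unless NP = RP, no randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one.

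### B. Assumptions

Throughout, $\Sigma$ is real and symmetric, and $r\ge1$. Theorems 2 and 5 concern rational input and bit complexity. Theorem 4 counts arithmetic operations.

## III. CUR Decomposition

Only the square case of the decomposition is needed. See [1] for the general case and its history.

**Theorem 1.** Suppose that $\operatorname{rank}A\le r$ and that $U=A_{I,J}$ is an invertible $r\times r$ submatrix. Let $C$ consist of the columns $J$ of $A$, and $R$ of the rows $I$. Then $A=CU^{-1}R$.

*Proof.* The columns of $C$ are independent, so they span the range of $A$, and $A=CX$ for some $X$. Restricting to the rows $I$ gives $R=UX$. ∎

**Corollary 1 (Anderson and Rubin).** If $L$ has the row-deletion property, then no other matrix of rank at most $r$ agrees with it off the diagonal. Moreover,
$$L_{jj}=\Sigma_{j,J}\,\Sigma_{I,J}^{-1}\,\Sigma_{I,j}\tag{1}$$
for any disjoint $r$-sets $I,J\subseteq[n]\setminus\{j\}$ with $\Sigma_{I,J}$ invertible.

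*Proof.* Such sets exist, because $\Sigma_{I,J}=\Lambda_I\Lambda_J^T$. Theorem 1 gives the value (1) for the $j$th diagonal entry of every matrix of rank at most $r$ with these off-diagonal entries. ∎

Formula (1) goes back to [3], [8]. The difficulty is to find $I$ and $J$, and random selection does not suffice. If each factor has three indicators of its own and there are no other variables, a random $r$-set is a basis with probability $3^r/\binom{3r}{r}$, which is exponentially small. With noisy input, the submatrix must also be well conditioned.

## IV. Factor Analysis via CUR Decomposition

We begin with exact input.

**Theorem 2.** There is a deterministic polynomial-time algorithm that, given a rational $\Sigma$, decides whether it has a factor decomposition with the row-deletion property. If it does, the algorithm returns $r$, $L$ and $\Psi$.

The proof is a short reduction of the search for $I$ and $J$ to matroid parity. It gives no control of noise. For that purpose we express the row-deletion property through the shape interaction matrix.

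**Theorem 3.**

(a) The matrix $L$ has the row-deletion property if and only if it is $(\kappa,\eta)$-balanced for some $\kappa$ and $\eta$. In that case one can take $\eta=1/(4n)$.

(b) Suppose that $\|\lambda_j\|\le1$ for all $j$. Suppose also that some random basis $B$ always satisfies $\sigma_{\min}(\Lambda_B)\ge\sigma$, and contains each index with probability at most $1/2-2\eta$. Then $L$ is $(\kappa,\eta)$-balanced with
$$\kappa=4\,(2n/\eta)^{2\ln(e/\sigma)/\eta}.$$

The scaling $W$ depends on the unknown $L$, so one cannot simply rescale and then minimize the trace. The following algorithm needs neither $W$ nor a choice of $I$ and $J$. It applies formula (1) with all the other rows and columns, after subtracting complex estimates $\omega_k$ of the unknown $\psi_k$. It then conjugates the result. We write $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$.

> **Algorithm 1: Conjugated CUR Iteration**
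>
> **Input:** a real symmetric matrix $S$, a floor $t>0$, and a margin $\eta\in(0,1/2)$.
>
> 1. Set $\omega_j=\mathrm i\,(t+\|S\|_F)$ for all $j$.
> 2. For each $j$, put $J=[n]\setminus\{j\}$ and compute
> $$z_j=S_{jj}-S_{j,J}\big((S-\Omega)_{J,J}\big)^{-1}S_{J,j},\qquad \omega_j^+=\operatorname{Re}z_j+\mathrm i\max\{-\operatorname{Im}z_j,\ t\}.$$
> 3. If $|\omega_j^+-\omega_j|>\frac\eta3\operatorname{Im}\omega_j$ for some $j$, replace one such $\omega_j$ by $\omega_j^+$ and return to step 2.
>
> **Output:** $\hat\Psi=\operatorname{Re}\Omega$.

**Theorem 4.** On every input, Algorithm 1 stops after at most
$$81\,n\,\eta^{-2}\ln\!\big(2+2\|S\|_F/t\big)$$
replacements. After one matrix inversion, each replacement costs $O(n^2)$ operations.

Suppose that $\Sigma=L+\Psi$, where $L$ is $(\kappa,\eta)$-balanced, and that $\|S-\Sigma\|\le\varepsilon$ and $t\ge2\varepsilon/\eta$. Then $\|\hat\Psi-\Psi\|\le\frac65\kappa t$. In particular, for $t=2\varepsilon/\eta$ and $\hat L=S-\hat\Psi$,
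$$\max\{\|\hat\Psi-\Psi\|,\ \|\hat L-L\|\}\le\frac{3\kappa\varepsilon}{\eta}.$$

By Theorem 3, the single choice $\eta=1/(4n)$ covers every model with the row-deletion property.

The linear dependence on $\kappa$ is necessary. Let $\kappa\ge4$, $\kappa\varepsilon\le1$ and $a=\kappa^{-1/2}$. Consider the one-factor models with loadings $(c,a/c,a/c)$, for $c^2=1$ and for $c^2=1/(1+\kappa\varepsilon)$, and give every variable variance $2$. Both models are $(\kappa,1/6)$-balanced. Their covariances differ by $\varepsilon$ in norm, while their values of $\psi_1$ differ by at least $\kappa\varepsilon/2$.

The last theorem shows that $1/2$ cannot be raised, even when no rescaling is involved.

**Theorem 5.** Fix $\gamma>0$. From a Boolean circuit one can compute, in polynomial time, a rational positive definite $\Sigma$ and an integer $r$ such that:

1. no factor decomposition of $\Sigma$ has rank below $r$;
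2. the decompositions of rank $r$ are in bijection with the satisfying assignments;
3. each decomposition of rank $r$ has $\mu(L)\le1/2+\gamma$;
4. the assignment can be computed in polynomial time from any approximation of its $\Psi$ with error at most $n^{-c}$, where $c$ depends only on $\gamma$.

Thus minimum-rank factor analysis is NP-hard at coherence $1/2+\gamma$. Unless NP = RP, it has no randomized polynomial-time algorithm even when the minimum-rank decomposition is promised to be unique.

## V. Special Cases

### A. Incoherent Loadings and Trace Minimization

For $\kappa=1$, Theorem 4 gives stable recovery throughout the range $\mu(L)<1/2$ of [10]. The balanced class is strictly larger. For a single factor, the guarantee for trace minimization breaks down when one loading exceeds the sum of the others in absolute value [10]. The loadings $(3,1,1)$ are of this kind, and they are $(9,1/6)$-balanced.

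### B. Learning from Samples

**Corollary 2.** Let $L$ be $(\kappa,\eta)$-balanced, and let $0<\alpha\le\|\Sigma\|$. Algorithm 1, with a suitable floor, recovers $L$ and $\Psi$ to error $\alpha$ with probability at least $1-\delta$ from
$$O\!\left(\frac{\kappa^2\|\Sigma\|^2}{\eta^2\alpha^2}\big(n+\ln(1/\delta)\big)\right)$$
samples of $\mathcal N(0,\Sigma)$. This applies in each of the following cases, and the special rows need not be known.

(a) $L=\Gamma\Phi\Gamma^T$ with $\Phi\succ0$ arbitrary, the rows of $\Gamma$ have norm at most $1$, and each coordinate axis contains three rows of norm at least $\sigma$. Here $\eta=1/6$ and $\kappa=\sigma^{-2}$.

(b) The rows of $\Lambda$ have norm at most $1$, and there are three disjoint bases with least singular value at least $\sigma$. Here $\eta=1/12$ and $\kappa=n^{O(\ln(e/\sigma))}$.

### C. Clustering the Observed Variables

In a measurement model, the observed variables fall into groups, each with its own latent parents. Methods based on rank constraints, such as [18], test subsets whose size must grow with the number of parents. The shape interaction matrix avoids this enumeration.

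**Corollary 3.** Suppose that the rows of $\Lambda$ lie in independent subspaces of dimensions $d_1,\dots,d_M$. Suppose that the $k$th subspace contains at least $2d_k+1$ rows, any $d_k$ of which span it. Then the groups can be recovered from a rational $\Sigma$ in polynomial time, with no bound on $M$ or on the $d_k$.

## VI. Proofs

### A. Some Useful Lemmata

For a nonzero subspace $N\subseteq\mathbb R^n$ and positive weights $s$, let $p_j(s)$ be the $j$th diagonal entry of the orthogonal projector onto $\operatorname{diag}(s)^{1/2}N$.

**Lemma 1.** If $j$ maximizes $s_j/w_j$, then $p_j(s)\ge p_j(w)$.

*Proof.* We have
$$p_j(s)=\max_{0\ne u\in N}\frac{s_ju_j^2}{\sum_ks_ku_k^2},$$
and $\sum_ks_ku_k^2\le(s_j/w_j)\sum_kw_ku_k^2$. ∎

The next lemma is a one-sided form of the scaling theorems of Barthe [19] and Forster [20]. Similar weights appear in [21].

**Lemma 2.** Suppose that a random basis of $\Lambda$ contains each index with probability at most $c'<c$. Then there is $u\in(0,1]^n$ such that, with $G=\sum_ju_j\lambda_j\lambda_j^T$ and $m_j=\lambda_j^TG^{-1}\lambda_j$, the leverages of $\operatorname{diag}(u)^{1/2}\Lambda$ are
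$$u_jm_j=\min\{m_j,c\}.$$

*Proof.* On the orthant $x\le0$, let
$$f(x)=\ln\det\Big(\sum_je^{x_j}\lambda_j\lambda_j^T\Big)-c\sum_jx_j .$$
By Cauchy–Binet, the first term is at least $\sum_{j\in B}x_j+\ln(\det\Lambda_B)^2$ for every basis $B$. Averaging over the random basis gives $f(x)\ge(c-c')\|x\|_1-\text{const}$. Hence $f$ has a minimizer $x$. Put $u_j=e^{x_j}$.

The $j$th partial derivative of $f$ is $u_jm_j-c$. It is zero if $u_j<1$ and nonpositive if $u_j=1$. This is the claim. ∎

The following lemma is the main step toward Theorem 4. It bounds the leverages of a rescaled copy of the unknown kernel of $L$ by the diagonal of a matrix that the algorithm controls.

Let $\Omega=X+\mathrm iY$, where $X=\operatorname{diag}(x_j)$ and $Y=\operatorname{diag}(y_j)\succeq tI$. For real symmetric $S$, put $M=Y^{-1/2}(S-X)Y^{-1/2}$. Then
$$S-\Omega=Y^{1/2}(M-\mathrm iI)Y^{1/2}\tag{2}$$
is invertible. Define
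$$V(S)=I+2\mathrm i\,Y^{1/2}(S-\Omega)^{-1}Y^{1/2}.$$

**Lemma 3.**

(a) The matrix $V(S)$ is unitary, and $\|V(S)-V(S')\|\le2\|S-S'\|/t$.

(b) Let $\Sigma=L+\Psi$ and $N=\ker L\neq 0$, and put
$$s_j=\frac{|\psi_j-\omega_j|^2}{y_j},\qquad\theta_j=\frac{\psi_j-\bar\omega_j}{\psi_j-\omega_j}.$$
Then $2p_j(s)-1\le\operatorname{Re}\big(\bar\theta_jV(\Sigma)_{jj}\big)$ for every $j$.

*Proof.* (a) By (2), $V(S)=(M+\mathrm iI)(M-\mathrm iI)^{-1}$, which is unitary. The bound follows from the resolvent identity, since $\|(M-\mathrm iI)^{-1}\|\le1$ and $\|M-M'\|\le\|S-S'\|/t$.

(b) Let $u$ lie in the complex span of $N$, and put $v=Y^{-1/2}(\Psi-\Omega)u$. Since $(\Sigma-\Omega)u=(\Psi-\Omega)u$,
$$V(\Sigma)v=v+2\mathrm iY^{1/2}u=Y^{-1/2}(\Psi-\bar\Omega)u=\Theta v,$$
where $\Theta=\operatorname{diag}(\theta_j)$ is unitary. So the unitary matrix $T=\Theta^*V(\Sigma)$ fixes every such $v$.

Let $\Pi$ be the orthogonal projector onto the space of these vectors. The spectral theorem gives
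$$\Pi\preceq\tfrac12\big(I+\tfrac12(T+T^*)\big).$$
This space is the image of the complex span of $\operatorname{diag}(s)^{1/2}N$ under a diagonal unitary matrix. Hence $\Pi_{jj}=p_j(s)$, and comparing diagonal entries finishes the proof. ∎

The remaining lemmata are for Theorem 5. The first spreads one unknown number $d$ over a block of coherence close to $1/2$. It uses Löwner's matrices of divided differences [22].

**Lemma 4.** Fix $\gamma>0$. There are an integer $h\ge1$, a rational $d_*>0$, a vector $\alpha\in\mathbb Q^{2h+1}$, and a continuous family of positive semidefinite matrices $E(d)$, $0\le d\le d_*$, of order $2h+1$ and rank $h$, with $E(0)$ rational, such that the following hold.

(a) The matrix $E(d)+d\alpha\alpha^T$ agrees with $E(0)$ off the diagonal. Every $h$-set is a basis for $E(d)$, so $E(d)$ has the row-deletion property.

(b) The vector $\alpha$ is not in the range of $E(d)$. The projector onto $\operatorname{span}(\alpha)+\operatorname{range}E(d)$ has diagonal entries at most $1/2+\gamma$.

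(c) If $E\succeq0$, $d\ge0$, and $E+d\alpha\alpha^T$ agrees with $E(0)$ off the diagonal, then $\operatorname{rank}E\ge h$.

*Proof.* Choose $h\ge1$ with $(h+1)/(2h+1)<1/2+\gamma$, and fix distinct rational nodes $\xi_1,\dots,\xi_{2h+1}$. Consider functions
$$g(\xi)=c+\sum_{k=1}^h\frac{\rho_k}{q_k-\xi},$$
where $\rho_k>0$ and the poles $q_k$ are distinct from each other and from the nodes. Put $v_k=(1/(q_k-\xi_j))_j$ and $E_g=\sum_k\rho_kv_kv_k^T$. For $j\ne l$,
$$(E_g)_{jl}=\frac{g(\xi_j)-g(\xi_l)}{\xi_j-\xi_l}.\tag{3}$$

Fix such a function $g_0$ with rational parameters. The map from $(c,\rho,q)$ to the $2h+1$ values $g(\xi_j)$ has invertible derivative at $g_0$. Indeed, a kernel vector gives a combination of the functions $1$, $(q_k-\xi)^{-1}$ and $(q_k-\xi)^{-2}$ that vanishes at all the nodes. Its numerator has degree at most $2h$, so the combination is zero.

By the inverse function theorem, for small $d$ there is a function $g_d$ of the same form, depending continuously on $d$, with $g_d(\xi_j)=g_0(\xi_j)-d\xi_j$. By (3), $E_{g_d}+d\mathbf 1\mathbf 1^T$ agrees with $E_{g_0}$ off the diagonal. Counting zeros of numerators also shows that any $h$ rows of $[v_1\cdots v_h]$ are independent, as are any $h+1$ rows of $[\mathbf 1\ v_1\cdots v_h]$.

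Apply Lemma 2 to the latter matrix at $d=0$, with a uniformly random basis. This gives a positive diagonal $D$ for which all leverages of $D[\mathbf 1\ v_1\cdots v_h]$ are strictly below $1/2+\gamma$. By continuity, $D$ can be taken rational, and the bound persists for small $d$. Then $\alpha=D\mathbf 1$ and $E(d)=DE_{g_d}D$ satisfy (a) and (b).

For (c), suppose that $\operatorname{rank}E<h$. Corollary 1 gives $E+d\alpha\alpha^T=E(0)$. If $d=0$, the ranks disagree. If $d>0$, then $\alpha$ lies in the range of $E(0)$, contrary to (b). ∎

The last lemma supplies a hard instance with no control of coherence. Its Schur complement step is in the spirit of [14].

**Lemma 5.** From a circuit one can compute, in polynomial time, a symmetric integer matrix $A$ with zero diagonal and polynomially bounded integers $r_0,K,H$ with the following properties.

(a) If $A+\operatorname{diag}(d)\succeq0$, then its rank is at least $r_0$.

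(b) The vectors $d$ that attain $r_0$ lie in $[0,K]^{n_0}$, where $n_0$ is the order of $A$. They are in bijection with the satisfying assignments.

(c) For each input bit $\zeta_j$, there is a known index $k$ such that $d_k=1/(H-\zeta_j)$.

*Proof.* Express each gate $c=\mathrm{NAND}(a,b)$ as $a+b+2c-s-2=0$, with a new Boolean variable $s$, and require the output to be $1$. This gives equations $\langle a_k,\bar\zeta\rangle=0$ in $\bar\zeta=(1,\zeta)$, where $\zeta\in\{0,1\}^\nu$. Their solutions correspond bijectively to the satisfying assignments.

*A partial Gram matrix.* For a solution $\zeta$, consider the following vectors of $\mathbb R^{\nu+1}$: three copies of each of $e_0,\dots,e_\nu$, the vectors $a_k$ and $\bar\zeta$, and
$$v_j=e_j-\zeta_je_0,\qquad v_j'=e_j+(1-\zeta_j)e_0\qquad(1\le j\le\nu).$$
Below, $e_l$ refers to its first copy. Specify these off-diagonal entries of the Gram matrix, none of which depends on $\zeta$:

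- all inner products between distinct members of the list of copies;
- all $\langle a_k,e_l\rangle$, and $\langle v_j,e_l\rangle$ and $\langle v_j',e_l\rangle$ for $l\ge1$;
- $\langle\bar\zeta,e_0\rangle=1$, $\langle\bar\zeta,a_k\rangle=0$, $\langle\bar\zeta,v_j\rangle=0$, $\langle\bar\zeta,v_j'\rangle=1$ and $\langle v_j,v_j'\rangle=1$.

In any positive semidefinite completion, the $\nu+1$ triples of copies are nonzero and mutually orthogonal. So the rank is at least $\nu+1$.

If equality holds, each triple is collinear with pairwise products $1$, and hence consists of three equal unit vectors. These vectors form an orthonormal basis. The specified entries then force all the other vectors to have the displayed form, for a real $\zeta$ satisfying the equations. Finally, $\langle v_j,v_j'\rangle=1$ says that $\zeta_j(1-\zeta_j)=0$.

Thus the completions of rank $\nu+1$ correspond bijectively to the solutions. Their entries have absolute value at most $H-1$, where $H=\nu+14$.

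*Moving the unknowns to the diagonal.* For each of the $m$ unspecified off-diagonal pairs $\{p,q\}$, set the entry to $H$ and add a new index $k$. Put $A_{kp}=A_{kq}=1$, and let the other entries of row and column $k$ be zero. This defines $A$.

If $A+\operatorname{diag}(d)\succeq0$, then $d_k>0$ at every new index. The Schur complement of the new indices is a positive semidefinite completion, with $(p,q)$ entry $H-1/d_k$, and its rank is smaller by exactly $m$. Conversely, each completion with entries at most $H-1$ in absolute value comes from exactly one $d$, and this $d$ has entries in $[0,H(2m+1)]$.

Take $r_0=m+\nu+1$ and $K=H(2m+1)$. For (c), use the pair $\{\bar\zeta,e_j\}$. ∎

### B. Proof of Theorem 2

Fix $j$, and let $\Sigma'$ be $\Sigma$ with row and column $j$ removed. To each remaining index $k$, associate the pair of vectors $(e_k,\Sigma'e_k)$.

Reduce modulo the span of the $e_k$ with $k\in J$. This shows that the pairs indexed by $J$ are jointly independent exactly when $\Sigma'_{J^c,J}$ has full column rank. That happens exactly when $\Sigma_{I,J}$ is invertible for some $I$ disjoint from $J\cup\{j\}$.

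Matroid parity, followed by Gaussian elimination, therefore finds a largest invertible submatrix $\Sigma_{I,J}$ with $I$, $J$ and $\{j\}$ pairwise disjoint. Let $r_j$ be its order. Reject if $r_j=0$, and otherwise define $\hat L_{jj}$ by (1). Let $\hat L$ agree with $\Sigma$ off the diagonal. Accept if $\hat L\succeq0$, $\Sigma-\hat L\succeq0$, and $\operatorname{rank}\hat L=r_j$ for every $j$.

If $\Sigma=L+\Psi$ has the row-deletion property, then $r_j=r$ for all $j$, and $\hat L=L$ by Corollary 1. Conversely, suppose the algorithm accepts, and write $\hat L=\Lambda\Lambda^T$. For each $j$, the invertible matrix $\Lambda_I\Lambda_J^T$ exhibits two disjoint bases avoiding $j$. ∎

### C. Proof of Theorem 3

We prove (b) first. Apply Lemma 2 with $c'=1/2-2\eta$ and $c=1/2-\eta$. Since $c'>0$, we have $c>1/4$. Put $p=\eta/(2\ln(e/\sigma))$, so that $0<p<1$ and $\sigma^{2p}\ge1-\eta$. Let $Z=\sum_jm_j^p$.

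Jensen's inequality and $\|\lambda_j\|\le1$ give $\lambda_j^TG^{-1-p}\lambda_j\ge m_j^{1+p}$. Hence
$$\operatorname{tr}G^{-p}=\sum_ju_j\lambda_j^TG^{-1-p}\lambda_j\ \ge\ \sum_j\min\{m_j,c\}\,m_j^p\ \ge\ cZ-n .$$

On the other hand, $\Lambda_BG^{-1}\Lambda_B^T$ has the same eigenvalues as $G^{-1/2}\Lambda_B^T\Lambda_BG^{-1/2}\succeq\sigma^2G^{-1}$. By concavity of $x\mapsto x^p$,
$$\sum_{j\in B}m_j^p\ \ge\ \operatorname{tr}\big[(\Lambda_BG^{-1}\Lambda_B^T)^p\big]\ \ge\ (1-\eta)\operatorname{tr}G^{-p}.$$

Taking expectations gives $c'Z\ge(1-\eta)(cZ-n)$. Since $(1-\eta)c-c'\ge\eta/2$, it follows that $Z\le2n/\eta$. Therefore
$$1/u_j=\max\{1,m_j/c\}\le4(2n/\eta)^{1/p},$$
and $W=\operatorname{diag}(1/u_j)$ proves (b).

For (a), assume the row-deletion property. Choose $j$ uniformly, and then choose one of its two disjoint bases uniformly. Each index occurs with probability at most $1/2-1/(2n)$. After multiplying $\Lambda$ by a scalar, (b) applies with $\eta=1/(4n)$ and some $\sigma>0$.

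Conversely, rescaling does not change which sets are bases, so assume that all leverages $\ell_k$ are below $1/2$. They sum to $r$. For a set $F$ of rows, the corresponding principal submatrix of $L^\dagger L$ has rank $\operatorname{rank}F$ and eigenvalues at most $1$. Hence $\sum_{k\in F}\ell_k\le\operatorname{rank}F$. For $F\subseteq[n]\setminus\{j\}$, this gives
$$2(r-\operatorname{rank}F)\le2\sum_{k\notin F}\ell_k<n-|F| .$$
The left side is an integer, so it is at most $n-1-|F|$. In particular, $[n]\setminus\{j\}$ has rank $r$. By base packing, it contains two disjoint bases. ∎

### D. Proof of Theorem 4

Throughout the algorithm, $y_j=\operatorname{Im}\omega_j\ge t$. Apply (2) to the principal submatrix indexed by $J$. Its inverse exists and has positive definite imaginary part, because $(M-\mathrm iI)^{-1}=(M+\mathrm iI)(M^2+I)^{-1}$. Thus $\operatorname{Im}z_j\le0$.

When $j$ is fixed, we write
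$$\omega_j=x+\mathrm iy,\qquad z_j=a-\mathrm ib,\qquad\omega_j^+=a+\mathrm i\max\{b,t\},$$
where $b\ge0$. Put $\tau=\eta/3$. The Schur complement formula gives
$$\big((S-\Omega)^{-1}\big)_{jj}=\frac1{z_j-\omega_j}.\tag{4}$$
So all the $z_j$ can be read from one inverse. A replacement changes one entry of $S-\Omega$, and the inverse is updated in $O(n^2)$ operations.

*Termination.* As in analyses of matrix and operator scaling [23], [24], we use a multiplicative potential:
$$F(\Omega)=\frac{|\det(S-\Omega)|^2}{\prod_ky_k}=\det(I+M^2)\prod_ky_k .$$
It is always at least $t^n$. Initially $\|M\|\le1$, so it starts at no more than $2^n(t+\|S\|_F)^n$.

As a function of $\omega_j$ alone, $F$ is proportional to
$$f(\omega_j)=\frac{|z_j-\omega_j|^2}{y}=\frac{(a-x)^2+(b+y)^2}{y}.$$
Let $\Delta=|\omega_j^+-\omega_j|$. If $b\ge t$, then $f(\omega_j)-f(\omega_j^+)=\Delta^2/y$. If $b<t$, then
$$f(\omega_j)-f(\omega_j^+)=\frac{(a-x)^2}{y}+(y-t)\Big(1-\frac{b^2}{yt}\Big)\ge\frac{(a-x)^2+(y-t)^2}{y}=\frac{\Delta^2}{y}.$$
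In both cases, $|z_j-\omega_j|\le|\omega_j^+-\bar\omega_j|\le\Delta+2y$. A replacement has $\Delta>\tau y$, so it multiplies $F$ by at most
$$1-\Big(\frac{\Delta}{\Delta+2y}\Big)^2\le1-\frac{\tau^2}9=1-\frac{\eta^2}{81}.$$
The bound on the number of replacements follows.

*Accuracy.* Consider the final $\Omega$, and define $s$ and $\theta$ as in Lemma 3. Let $W=\operatorname{diag}(w)$ witness that $L$ is balanced. The kernel of $W^{-1/2}LW^{-1/2}$ is $W^{1/2}N$, so $p_k(w)\ge1/2+\eta$ for all $k$.

Choose $j$ maximizing $s_j/w_j$. Lemma 1 gives $p_j(s)\ge1/2+\eta$. Both parts of Lemma 3 then give
$$\operatorname{Re}\big(\bar\theta_jV(S)_{jj}\big)\ge2\eta-2\varepsilon/t\ge\eta .\tag{5}$$
By (4),
$$V(S)_{jj}=1+\frac{2\mathrm iy}{(a-x)-\mathrm i(b+y)}=\frac{(a-x)+\mathrm i(y-b)}{(a-x)-\mathrm i(y+b)}.\tag{6}$$

The algorithm has stopped, so $\Delta\le\tau y$. If $b\ge t$, the last numerator in (6) has modulus $\Delta$, and the denominator has modulus at least $y$. Then $|V(S)_{jj}|\le\tau$, which contradicts (5). Hence $b<t$, and the stopping rule gives
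$$|a-x|\le\tau y,\qquad y\le\frac t{1-\tau}\le\frac65t .$$

Replacing $a-x$ by $0$ in (6) changes its value by at most $2|a-x|/y\le2\tau$. The resulting value is $-\beta$, where $\beta=(y-b)/(y+b)\ge0$. So (5) implies
$$\eta\le-\beta\operatorname{Re}\theta_j+2\eta/3 ,$$
and therefore $\operatorname{Re}\theta_j<0$. Since
$$\operatorname{Re}\theta_j=\frac{(\psi_j-x)^2-y^2}{(\psi_j-x)^2+y^2},$$
we obtain $|\psi_j-x|<y$. Thus $s_j<2y\le\frac{12}5t$.

The choice of $j$ now controls every coordinate $k$:
$$2|\psi_k-x_k|\le y_k+\frac{(\psi_k-x_k)^2}{y_k}=s_k\le\frac{w_k}{w_j}s_j\le\frac{12}5\kappa t .$$
This proves the bound on $\hat\Psi$. The bound on $\hat L$ follows from $\|\hat L-L\|\le\varepsilon+\|\hat\Psi-\Psi\|$ and $\varepsilon\le\kappa\varepsilon/(2\eta)$. ∎

### E. Proof of Theorem 5

Take the objects of Lemma 4, which depend only on $\gamma$, and write $T(d)=E(d)+d\alpha\alpha^T$. Take $A$ from Lemma 5 and multiply it by $d_*/K$. The diagonals that attain rank $r_0$ then lie in $[0,d_*]^{n_0}$. Put
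$$\Sigma=A\otimes\alpha\alpha^T+I_{n_0}\otimes E(0)+\beta I,\qquad r=r_0+n_0h .$$
Here $\beta$ is an integer large enough that $\Sigma\succ0$ and that $\beta$ exceeds all diagonal entries of $T(d)$ for $d\in[0,d_*]$.

Let $L\succeq0$ agree with $\Sigma$ off the diagonal, and let $T_k$ be its $k$th diagonal block. Define
$$d_k=\max\{d\ge0:\ T_k-d\alpha\alpha^T\succeq0\},\qquad E_k=T_k-d_k\alpha\alpha^T.\tag{7}$$
By maximality, $\alpha$ is not in the range of $E_k$. Moreover,
$$L=(A+\operatorname{diag}(d))\otimes\alpha\alpha^T+\bigoplus_kE_k.\tag{8}$$

Write $E_k=Q_kQ_k^T$ with $Q_k$ of full column rank. The matrix $Q=[\,I_{n_0}\otimes\alpha\ \ \bigoplus_kQ_k\,]$ also has full column rank, and
$$L=Q\big((A+\operatorname{diag}(d))\oplus I\big)Q^T .$$
Hence $A+\operatorname{diag}(d)\succeq0$. By Lemmata 5(a) and 4(c),
$$\operatorname{rank}L=\operatorname{rank}(A+\operatorname{diag}(d))+\sum_k\operatorname{rank}E_k\ \ge\ r .$$
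This proves item 1.

If equality holds, then $d$ corresponds to a satisfying assignment and each $E_k$ has rank $h$. Corollary 1 then gives $E_k=E(d_k)$. Conversely, every satisfying assignment yields a factor decomposition of rank $r$ through (8), with $E_k=E(d_k)$. Since $\alpha$ is not in the range of $E(d_k)$, formula (7) recovers $d_k$ from $T(d_k)$. So the correspondence is a bijection, which proves item 2.

The range of such an $L$ lies in the orthogonal direct sum of the spaces $\operatorname{span}(\alpha)+\operatorname{range}E(d_k)$. Item 3 follows from Lemma 4(b).

For item 4, formula (1) and Lemma 4(a) show that the entries of $T(d)$ are fixed rational functions of $d$ with rational coefficients. By Lemma 5(c), each input bit selects one of two known values of some $d_k$, and both values have polynomially bounded numerators and denominators. The two blocks $T(d_k)$ are distinct, agree off the diagonal, and have polynomially bounded denominators. They therefore differ by $n^{-O(1)}$ in some diagonal entry, so a sufficiently accurate $\Psi$ reveals the bit.

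The final assertions follow from the NP-hardness of circuit satisfiability and from the theorem of Valiant and Vazirani. ∎

### F. Proofs of Corollaries

*Proof of Corollary 2.* Let $S$ be the empirical covariance of $m\ge n+\ln(1/\delta)$ Gaussian samples. With probability at least $1-\delta$,
$$\|S-\Sigma\|\le C\|\Sigma\|\sqrt{(n+\ln(1/\delta))/m}$$
for an absolute constant $C$ [25, Section 4.7]. Apply Theorem 4 with this value of $\varepsilon$.

In case (a), the leverages depend only on the range of $\Gamma$. Give each of the $3r$ special rows $\Gamma_j$ the weight $w_j=\|\Gamma_j\|^2/\sigma^2$, and give the other rows the weight $\sigma^{-2}$. All rows of $W^{-1/2}\Gamma$ then have norm at most $\sigma$, while $\Gamma^TW^{-1}\Gamma\succeq3\sigma^2I$. So every leverage is at most $1/3$.

In case (b), apply Theorem 3(b) to a uniform choice among the three bases. ∎

*Proof of Corollary 3.* After any row is deleted, each group still contains two disjoint bases of its subspace. So $L$ has the row-deletion property, and Theorem 2 computes it.

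The columns of $L$ are the images of the $\lambda_j$ under the injective map $\Lambda$. They therefore lie in independent subspaces and are in general position within each. For such data, [1] shows that the $(\max_kd_k)$th power of the entrywise absolute value of $L^\dagger L$ is nonzero exactly at pairs from the same group. Thus the groups are the connected components of the nonzero pattern of $L^\dagger L$. ∎

## VII. Concluding Remarks

The Anderson–Rubin condition guarantees efficient recovery as well as uniqueness. Measured by coherence, it reaches the limit of what efficient algorithms can guarantee in the worst case.

**Benefits of the CUR approach:**

- Neither algorithm needs the number of factors or a sparsity pattern.
- The exact algorithm certifies that its output has minimum rank and is unique.
- The iteration has a fixed starting point, and every point at which it can stop satisfies the error bound.

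**Future directions:**

- The bound on $\kappa$ in Theorem 3(b) is exponential in $n$ at margin $1/(4n)$. Suppose only that the two bases in Definition 2 have least singular value at least $\sigma$. We do not know whether an efficient estimator can then achieve error $\operatorname{poly}(n,1/\sigma)\,\varepsilon$.
- Theorem 4 treats the noise as adversarial. Under random noise and strong incoherence, [11] and [12] obtain finer rates. We have not studied such rates for Algorithm 1, nor tested it numerically.
- Theorem 5 is a worst-case statement. It leaves open both coherence exactly $1/2$ and generic loadings with $r>n/2$.

## References

[1] A. Aldroubi, K. Hamm, A. B. Koku, A. Sekmen, CUR decompositions, similarity matrices, and subspace clustering, arXiv:1711.04178.

[2] J. Costeira, T. Kanade, A multibody factorization method for independently moving objects, *Int. J. Comput. Vis.* 29 (1998).

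[3] T. W. Anderson, H. Rubin, Statistical inference in factor analysis, *Proc. Third Berkeley Symposium*, vol. 5 (1956).

[4] D. Hosszejni, S. Frühwirth-Schnatter, Cover it up! Bipartite graphs uncover identifiability in sparse factor analysis, arXiv:2211.00671.

[5] N. Sturma, M. Kranzlmueller, I. Portakal, M. Drton, Matching criterion for identifiability in sparse factor analysis, arXiv:2502.02986.

[6] A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan, Open problem: Tensor decompositions: Algorithms up to the uniqueness threshold?, *COLT* (2014).

[7] S. Sivan, Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization, arXiv:2609.13693.

[8] A. A. Albert, The matrices of factor analysis, *Proc. Natl. Acad. Sci.* 30 (1944).

[9] M. Ihara, Y. Kano, A new estimator of the uniqueness in factor analysis, *Psychometrika* 51 (1986).

[10] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky, Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, *SIAM J. Matrix Anal. Appl.* 33 (2012).

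[11] A. Zhang, T. T. Cai, Y. Wu, Heteroskedastic PCA: Algorithm, optimality, and applications, *Ann. Statist.* 50 (2022).

[12] Y. Zhou, Y. Chen, Deflated HeteroPCA: Overcoming the curse of ill-conditioning in heteroskedastic PCA, *Ann. Statist.* 53 (2025).

[13] C. Musco, C. Musco, D. Woodruff, Simple heuristics yield provable algorithms for masked low-rank approximation, arXiv:1904.09841.

[14] L. Tunçel, S. Vavasis, J. Zhou, Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices, arXiv:2209.05678.

[15] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, *J. Res. Nat. Bur. Standards* 69B (1965).

[16] L. Lovász, The matroid matching problem, in *Algebraic Methods in Graph Theory*, North-Holland (1981).

[17] L. Valiant, V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986).

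[18] E. Kummerfeld, J. Ramsey, R. Yang, P. Spirtes, R. Scheines, Causal clustering for 2-factor measurement models, *ECML PKDD* (2014).

[19] F. Barthe, On a reverse form of the Brascamp–Lieb inequality, *Invent. Math.* 134 (1998).

[20] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, *J. Comput. System Sci.* 65 (2002).

[21] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, *ITCS* (2015).

[22] K. Löwner, Über monotone Matrixfunktionen, *Math. Z.* 38 (1934).

[23] N. Linial, A. Samorodnitsky, A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents, *Combinatorica* 20 (2000).

[24] L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69 (2004).

[25] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
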